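\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\Res}{\mathsf R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Dsep}{\Delta_{\mathrm{sep}}}
\newcommand{\Dfunc}{D_{\mathrm{func}}}
\newcommand{\Dcl}{D_{\mathrm{cluster}}}
\newcommand{\smax}{s_{\max}}
\newcommand{\pmin}{\underline\pi}
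\newcommand{\Hd}{\mathsf H}

\title{Where Does the Separation Exponent Come From?\\
A Short Proof of Expert Recovery in Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of experts can fit a conditional density well while its individual experts remain far from the true ones. Nguyen, Le, Rinaldo and Ho recently quantified this effect for Gaussian experts with minimum separation $\Dsep$. Up to a constant, the expert error is at most $\Dsep^{-(2s-2)}$ times the density error, where $s$ is the size of the largest cluster, the total number of experts, or the number of active experts, according to the regime. We prove all three bounds, under the same or weaker hypotheses, from a single scalar inequality. The Stieltjes transform of the difference of two mixing measures is a rational function whose numerator is controlled by the density error. Rouch\'e's theorem then matches the means, and the residue theorem compares the weights. The proof needs no reproducing kernels, divided differences, mollification, optimal couplings, or Tur\'an--Nazarov inequality. It also removes the diameter conditions and gives a clustered bound without localization of the fitted experts.
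\end{abstract}

\section{Introduction}\label{sec:intro}
A mixture of experts (MoE) describes a response by several regression functions, together with a gate that weights them according to the input \cite{Jacobs}. In a dense model every expert contributes at every input. In a sparse model a router keeps only the $K$ experts with the highest scores \cite{Shazeer}.

\paragraph{From density error to expert error.}
Maximum likelihood estimates the conditional density at a nearly parametric rate, however close the experts are. To say anything about the experts themselves, one needs an \emph{inverse bound}, which controls their errors by the density error. The main results of Nguyen, Le, Rinaldo and Ho \cite[Theorems 3.6, 3.11 and 4.5]{NLRH} are three such bounds with explicit dependence on separation. This paper gives a shorter proof of all three.

\paragraph{Problem setup.}
We work in the model of \cite{NLRH}. Fix $k\ge2$ and $1\le K\le k$. The covariate has the uniform law $P_X$ on $\cX=[-b,b]^{d_x}$, and $\phi$ is the centered Gaussian density with known variance $\sigma_0$. A model is a tuple
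\[
G=((\beta_{1i},\beta_{0i},\eta_i))_{i=1}^k\in\cG_k:=(\Theta_\beta\times\Omega_\eta)^k,
\qquad \Theta_\beta\subset\R^{d_x+1},\quad\Omega_\eta\subset\R^{d_\eta},
\]
with experts $h_i(x)=h(x,\eta_i)$. Its active set $S_G(x)$ holds the labels of the $K$ largest scores $\beta_{1i}^\top x$, with ties broken in a fixed order. Its conditional density is
\[
p_G(y\mid x)=\sum_{i\in S_G(x)}\pi_i(x)\,\phi(y-h_i(x)),
\qquad
\pi_i(x)=\frac{\exp(\beta_{1i}^\top x+\beta_{0i})}{\sum_{\ell\in S_G(x)}\exp(\beta_{1\ell}^\top x+\beta_{0\ell})}.
\]
The dense model is the case $K=k$. Stars mark the objects attached to the true tuple $G_*\in\cG_k$, and
\[
\Dsep:=\min_{j\ne\ell}\|h_j^*-h_\ell^*\|_{L^1(P_X)}.
\]

\paragraph{Why one argument should suffice.}
At a fixed covariate, each of the three bounds compares two univariate Gaussian mixtures. In \cite{NLRH} this comparison passes through the Wasserstein distance. A dual function is interpolated by an element of a Gaussian reproducing kernel Hilbert space (RKHS), after mollification if the transport cost is large, and an optimal coupling is then converted into a matching of labels. Several clusters require a second version of both steps, and unstructured configurations require a further lemma. Yet the exponent always has the form $2s-2$.

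\begin{center}
\setlength{\fboxsep}{9pt}
\fbox{\begin{minipage}{0.91\linewidth}
\textbf{Question:} \emph{Can one direct estimate for means and weights give all three exponents?}
\end{minipage}}
\end{center}

\subsection{Related literature}\label{sec:literature}
\paragraph{Expert estimation in MoE.}
Parameter rates for Gaussian MoE appear in \cite{HoYangJordan} and, under Top-$K$ routing, in \cite{TopK}. The closest work is \cite{NLRH}, which contains the only earlier proof of these three bounds that we know. The statements, losses and restriction hypotheses below are due to its authors. We also keep four short steps of theirs: the union bound that produces a separated set of covariates, the pigeonhole choice of a permutation, the replacement of a single expert, and the sum over routing regions. Each is proved here, and no result of \cite{NLRH} is assumed.

\paragraph{Separation in finite mixtures.}
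Heinrich and Kahn \cite{HK} obtain inverse bounds by normalizing and passing to a limit, and Wu and Yang \cite{WY} obtain them by moment comparison and polynomial interpolation. Interpolation also underlies the separation bounds of \cite{Geometry} and of the later paper \cite{Pham}. Unknown covariances are treated in \cite{LocScale}. For equal weights, Hundrieser et al.\ \cite{HMLM} measure errors using products of distances between clusters, much like the quantity $\Lambda$ below.

\paragraph{Prony systems and polynomial zeros.}
The exponents $2s-2$ for locations and $2s-1$ for weights are known in super-resolution \cite{BGY}. Katz, Diab and Batenkov \cite{KDB} show that Prony's method attains them below a noise threshold. They already use Rouch\'e's theorem, and they verify its hypothesis by expanding perturbed Hankel determinants. Encoding an atomic measure by a rational function is classical, and it is used to study colliding nodes in \cite{BY}. Our use of Rouch\'e's theorem is a form of the classical inclusion of zeros in discs determined by Weierstrass corrections \cite{Smith,BH}. Finally, identity \eqref{eq:node} below amounts to testing against a polynomial that vanishes at all atoms but one. That test is used in \cite[Lemma C.2]{NLRH} when a true mean has no fitted mean nearby. What we add is a way of combining these ingredients that covers every configuration and every size of error at once.

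\subsection{Contributions and main findings}\label{sec:contributions}
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0.5em]
\item \textbf{One scalar inequality gives all three exponents.}
At a fixed covariate, let $U$ and $V$ be the monic polynomials whose zeros are the fitted means and the true means $v_j$. The Stieltjes transform of the difference of the mixing measures has the form $N/(UV)$. By Plancherel's identity and compactness, $N$ is bounded by a multiple of the density error $e$, with no separation factor. If $\alpha_j^*$ are the true weights, partial fractions give
\[
\frac{U(z)}{V(z)}=1-\sum_j\frac{N(v_j)}{\alpha_j^*\,V'(v_j)^2\,(z-v_j)} .
\]
Thus $U/V$ is close to one outside discs of radius of order $e/\Lambda^2$ about the true means, where
\[
\Lambda:=\min_j|V'(v_j)|=\min_j\prod_{\ell\ne j}|v_j-v_\ell| .
\]
Counting zeros matches the means in increasing order, and integrating $N/(UV)$ compares the weights (Lemma~\ref{lem:scalar}). The exponent $2s-2$ is the number of factors of $\Lambda^2$ that can be as small as $\Dsep$.

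\item \textbf{The gates need only an estimate for affine functions.}
The unstructured theorem requires extending gate errors from a subset to the whole cube. We extend all gates together. Their log-odds are affine, so an elementary small-ball estimate replaces the multivariate Tur\'an--Nazarov inequality (Lemma~\ref{lem:gate}).

\item \textbf{Several hypotheses can be dropped.}
We use no upper bound on cluster diameters, either in the dense model or on routing regions. Localization of the fitted experts can also be omitted if restriction is assumed at a smaller fixed probability level (Theorem~\ref{thm:cluster}(b)).
\end{enumerate}

Table~\ref{tab:compare} compares the two proofs. So that the statistical conclusions are self-contained too, we include a short proof of the likelihood rate for fixed architecture.

\begin{table}[!htbp]
\centering\footnotesize
\caption{The steps of \cite{NLRH} that are replaced. Numbers in the middle column refer to that paper.}
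\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\textwidth}>{\raggedright\arraybackslash}p{0.46\textwidth}>{\raggedright\arraybackslash}p{0.30\textwidth}@{}}
\toprule
Step & Original proof & Present proof\\
\midrule
Using the density error & Gaussian RKHS test functions (Lemmas A.1, A.2) & Plancherel and compactness (Lemma~\ref{lem:numerator})\\
Means, weights and cluster masses & Divided differences, Wasserstein duality, mollification, optimal couplings and a labelled bound (Lemmas A.3--A.5, A.7, A.8, B.1, B.2, C.2) & Rouch\'e's theorem and one contour integral (Lemma~\ref{lem:scalar})\\
Extending gate errors & Multivariate Tur\'an--Nazarov inequality (Lemma C.4) & Affine log-odds (Lemma~\ref{lem:gate})\\
Likelihood rate & Separate dense and sparse proofs, the latter by hyperplane counting and symmetrization (Appendix E) & One finite cover (Proposition~\ref{prop:density})\\
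\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
After the notation of Section~\ref{sec:prelim}, the dense and sparse bounds are stated in Sections~\ref{sec:dense} and~\ref{sec:sparse}, and the statistical rates in Section~\ref{sec:mle}. Section~\ref{sec:discussion} comments on the scope of the method. The core argument is in Appendix~\ref{app:scalar}. Appendices~\ref{app:dense}--\ref{app:mle} prove the stated results.

\section{Notation and Standing Assumptions}\label{sec:prelim}
\subsection{Notation}
Let $[k]=\{1,\dots,k\}$, with permutation group $\Sigma_k$. Norms over a subset are not renormalized, so $\|f\|_{L^r(A,P)}^r=\int_A|f|^r\,dP$. The density errors are
\[
e(x):=\|p_G(\cdot\mid x)-p_{G_*}(\cdot\mid x)\|_{L^2(dy)},
\qquad \|p_G-p_{G_*}\|_2:=\|e\|_{L^2(P_X)}.
\]
All restriction hypotheses of \cite{NLRH} have one form, which we abbreviate as follows:
\[
f\in\Res_r(P,\rho,c)
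\quad\text{means}\quad
\|f\|_{L^r(A,P)}\ge c\,\|f\|_{L^r(P)}\ \text{ whenever }P(A)\ge\rho .
\]
We call $\rho$ the \emph{level}. Constants named in assumptions are positive.

\subsection{Standing assumptions}
\begin{assumption}[Bounded model]\label{ass:bounded}
The sets $\Theta_\beta$ and $\Omega_\eta$ are compact, each $h(\cdot,\eta)$ is measurable, and $|h|\le M$.
\end{assumption}
The logits are then bounded in absolute value by some $B$. Every active weight is therefore at least $\pmin:=e^{-2B}/K$.

\begin{assumption}[Separation]\label{ass:sep}
$\Dsep>0$.
\end{assumption}

\begin{assumption}[Anti-concentration]\label{ass:ac}
For $j\ne\ell$, the law of $h_j^*(X)-h_\ell^*(X)$ has a density bounded by $C_{\rm ac}/\|h_j^*-h_\ell^*\|_{L^1(P_X)}$.
\end{assumption}
Under this assumption, a given pair of true experts is closer than $a\Dsep$ with probability at most $2C_{\rm ac}a$. Summing over the pairs in a set $S$ of $K\ge2$ labels gives
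\begin{equation}\label{eq:smallball}
P_X\Bigl\{\min_{j,\ell\in S,\ j\ne\ell}|h_j^*-h_\ell^*|<a\Dsep\Bigr\}\le K(K-1)C_{\rm ac}\,a .
\end{equation}

\section{Inverse Bounds for Dense MoE}\label{sec:dense}
In this section $K=k$. We treat first a prescribed partition of the true experts and then an arbitrary configuration.

\subsection{Multi-cluster regime}
Let $\cC_1^*,\dots,\cC_q^*$ partition $[k]$ into blocks of sizes $s_m\ge1$, and put $\smax=\max_m s_m$. A \emph{fitted partition} is a partition $\widehat\cC_1,\dots,\widehat\cC_q$ of $[k]$ with the same sizes. The cluster masses are $\Pi_m=\sum_{i\in\widehat\cC_m}\pi_i$ and $\Pi_m^*=\sum_{j\in\cC_m^*}\pi_j^*$. Let $I_m^*(x)$ be the interval spanned by $\{h_j^*(x):j\in\cC_m^*\}$. For $q\ge2$, let $D_x$ be the least distance between two of these intervals, and fix a scale $D_0>0$. When $q=1$, all conditions and terms that involve $D_x$, $D_0$ or cluster masses are omitted.

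\begin{assumption}[Cluster geometry]\label{ass:geometry}
There is a set $E_{\rm cl}$ with $P_X(E_{\rm cl})\ge\rho_{\rm cl}$ such that, for all $x\in E_{\rm cl}$,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|h_j^*(x)-h_\ell^*(x)|\ge a_{\rm cl}\Dsep$ for distinct $j,\ell$ in the same block;
\item $D_x\ge d_{\rm cl}D_0\ge a_{\rm cl}\Dsep$;
\item $\dist(h_i(x),I_m^*(x))<D_x/8$ for all $m$ and all $i\in\widehat\cC_m$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Restriction at level $\rho_0$]\label{ass:restriction}
For all $i,j\in[k]$ and $m\in[q]$,
\begin{gather*}
\pi_j^*(h_i-h_j^*)\in\Res_2(P_X,\rho_0,c_{\rm res}),\qquad
\pi_i-\pi_j^*\in\Res_1(P_X,\rho_0,c_{\rm res}),\\
\Pi_m-\Pi_m^*\in\Res_1(P_X,\rho_0,c_{\rm cl}).
\end{gather*}
\end{assumption}

\begin{definition}[Dense losses]
For $\sigma\in\Sigma_k$, put
\[
L(\sigma):=\sum_{j=1}^k\Bigl[\|\pi_j^*(h_{\sigma(j)}-h_j^*)\|_{L^2(P_X)}+\Dsep\|\pi_{\sigma(j)}-\pi_j^*\|_{L^1(P_X)}\Bigr].
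\]
Let $\Sigma_\cC$ consist of the $\prod_m s_m!$ permutations that map each $\cC_m^*$ onto $\widehat\cC_m$. Define
\[
\Dfunc:=\min_{\sigma\in\Sigma_k}L(\sigma),\qquad
\Dcl:=\min_{\sigma\in\Sigma_\cC}L(\sigma)+D_0\sum_{m=1}^q\|\Pi_m-\Pi_m^*\|_{L^1(P_X)} .
\]
\end{definition}

\begin{theorem}[Clustered recovery]\label{thm:cluster}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:sep} hold.
\begin{enumerate}[label=(\alph*)]
\item If Assumptions~\ref{ass:geometry} and~\ref{ass:restriction} hold for a given fitted partition, with $\rho_0=\rho_{\rm cl}/\prod_m s_m!$, then
\begin{equation}\label{eq:cluster}
\|p_G-p_{G_*}\|_2\ge C_{\rm cluster}\,\Dsep^{2\smax-2}\,\Dcl(G,G_*).
\end{equation}
\item If Assumption~\ref{ass:geometry}(i)--(ii) holds, and Assumption~\ref{ass:restriction} holds for every fitted partition with $\rho_0=\rho_{\rm cl}/k!$, then \eqref{eq:cluster} holds for at least one fitted partition.
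\end{enumerate}
The constant $C_{\rm cluster}>0$ is determined by $k,M,\sigma_0,B,a_{\rm cl},c_{\rm res}$ and, if $q\ge2$, by $D_0,d_{\rm cl},c_{\rm cl}$.
\end{theorem}
See Appendix~\ref{app:cluster} for the proof. Part (a) contains \cite[Theorem 3.6]{NLRH}, because Assumptions 3.2--3.4 there imply ours. Part (b) shows that the fitted experts need not be assumed to lie near the true clusters. For $q=1$, Assumption~\ref{ass:ac} supplies Assumption~\ref{ass:geometry} with $\rho_{\rm cl}=1/2$ through \eqref{eq:smallball}. This gives the one-cluster result \cite[Corollary 3.7]{NLRH}.

\subsection{Unstructured regime}
Here no partition is given, and no restriction hypothesis is placed on the gates. For $H\in\cG_k$, let $w_H(x)$ be the Wasserstein distance $W_1$ between the mixing measures $\sum_i\pi_i(x)\delta_{h_i(x)}$ of $H$ and of $G_*$.

\begin{assumption}[Transport restriction]\label{ass:OT}
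For every $H\in\cG_k$, we have $w_H\in\Res_2(P_X,1/(2k!),c_{\rm OT})$.
\end{assumption}

\begin{theorem}[Unstructured recovery]\label{thm:unstructured}
Under Assumptions~\ref{ass:bounded}--\ref{ass:ac} and~\ref{ass:OT}, every $G\in\cG_k$ satisfies
\[
\|p_G-p_{G_*}\|_2\ge C_{\rm U}\,\Dsep^{2k-2}\,\Dfunc(G,G_*),
\]
where $C_{\rm U}>0$ is determined by $k,M,\sigma_0,B,C_{\rm ac},d_x,c_{\rm OT}$.
\end{theorem}
This is \cite[Theorem 3.11]{NLRH}, and it is proved in Appendix~\ref{app:unstructured}. As in that paper, Assumption~\ref{ass:OT} serves only to give the restriction property of the functions $\pi_j^*(h_i-h_j^*)$. That property may be assumed instead.

\section{Inverse Bounds for Sparse MoE}\label{sec:sparse}
Now let $2\le K\le k$. Where both active sets are constant, the problem is a dense one with $K$ experts.

\subsection{Routing regions and losses}
For $K$-element sets $S,T\subset[k]$, let $\cR_{S,T}=\{x:S_{G_*}(x)=S,\ S_G(x)=T\}$. A region $C=\cR_{S,T}$ has probability $w_C=P_X(C)$ and conditional law $P_C$. Regions with $w_C=0$ are discarded. Given $\tau\in(0,1]$, we call $C$ \emph{retained} if $w_C\ge\tau$.

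\begin{definition}[Sparse losses]
With the minimum taken over bijections $\sigma:S\to T$, put
\begin{gather*}
D_C:=\min_\sigma\sum_{j\in S}\Bigl[\|\pi_j^*(h_{\sigma(j)}-h_j^*)\|_{L^2(P_C)}+\Dsep\|\pi_{\sigma(j)}-\pi_j^*\|_{L^1(P_C)}\Bigr],\\
D_K^2:=\sum_Cw_CD_C^2,\qquad
D_{K,\tau}^2:=\sum_{w_C\ge\tau}w_CD_C^2,\qquad
w_{\rm rare}(\tau):=\sum_{w_C<\tau}w_C .
\end{gather*}
\end{definition}

\subsection{Recovery on routing regions}
\begin{assumption}[Regional separation]\label{ass:R1}
Each retained region $C=\cR_{S,T}$ contains a set $E_C$ with $P_C(E_C)\ge\rho_\tau$ on which $|h_j^*-h_\ell^*|\ge a_\tau\Dsep$ almost everywhere, for all distinct $j,\ell\in S$.
\end{assumption}

\begin{assumption}[Regional restriction]\label{ass:R2}
On each retained region $C=\cR_{S,T}$, for all $i\in T$ and $j\in S$,
\[
\pi_j^*(h_i-h_j^*)\in\Res_2(P_C,\rho_\tau/K!,c_{h,\tau}),\qquad
\pi_i-\pi_j^*\in\Res_1(P_C,\rho_\tau/K!,c_{\pi,\tau}).
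\]
\end{assumption}

\begin{theorem}[Top-$K$ recovery]\label{thm:sparse}
Under Assumptions~\ref{ass:bounded}, \ref{ass:sep}, \ref{ass:R1} and~\ref{ass:R2},
\begin{align}
\|p_G-p_{G_*}\|_2&\ge C_{K,\tau}\,\Dsep^{2K-2}\,D_{K,\tau}(G,G_*),\label{eq:retained}\\
D_K(G,G_*)&\le C_{K,\tau}^{-1}\Dsep^{-(2K-2)}\|p_G-p_{G_*}\|_2+4KM\sqrt{w_{\rm rare}(\tau)},\label{eq:full}
\end{align}
and $w_{\rm rare}(\tau)\le\min\{1,\binom kK^2\tau\}$. One may take
\begin{equation}\label{eq:constant}
C_{K,\tau}=\frac{a_\tau^{2K-2}}{KC_*}\Bigl(\frac1{c_{h,\tau}}+\frac1{a_\tau c_{\pi,\tau}}\Bigr)^{-1},
\end{equation}
where $C_*$ is determined by $K,M,\sigma_0,B$.
\end{theorem}
The proof is in Appendix~\ref{app:sparse}. The theorem contains \cite[Theorem 4.5]{NLRH}, which also assumes $|h_j^*-h_\ell^*|\le A_\tau\Dsep$ on $E_C$. Without that upper bound, Assumption~\ref{ass:R1} follows from anti-concentration alone: by \eqref{eq:smallball}, one can take $\rho_\tau=1/2$ and $a_\tau=\tau/(2K(K-1)C_{\rm ac})$. Up to a factor determined by $K,M,\sigma_0,B$, the constant \eqref{eq:constant} is at least the one in \cite[Remark 4.6]{NLRH}.

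\section{From Inverse Bounds to Likelihood Rates}\label{sec:mle}
Let $(X_a,Y_a)_{a=1}^n$ be an independent sample from the true model, with $1\le K\le k$. Let $\widehat G_n$ be a measurable maximizer of the likelihood over $\cG_k$, or over a subclass containing $G_*$. We assume that one exists. Write $\Hd^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2\,dy\,dP_X$.

\begin{proposition}[Density rate]\label{prop:density}
Let Assumption~\ref{ass:bounded} hold, and let $\eta\mapsto h(x,\eta)$ be Lipschitz uniformly in $x$. There is a constant $c_0$, determined by the model class, such that for $n\ge2$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Hd^2(p_{\widehat G_n},p_{G_*})+\|p_{\widehat G_n}-p_{G_*}\|_2^2\le c_0\,\frac{\log n+t}{n}.
\]
\end{proposition}
The Lipschitz condition follows from \cite[Assumptions 2.1 and 2.4]{NLRH}, since a map that is $C^1$ near a compact set is Lipschitz on that set. We absorb into $c_0$ the dimension factors displayed in \cite[Theorems 5.2 and 5.5]{NLRH}.

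\begin{corollary}[Expert rates]\label{cor:rates}
In the setting of Proposition~\ref{prop:density}, put $\varepsilon_n=\sqrt{\log n/n}$. Suppose that the hypotheses of the indicated theorem hold, with common constants, throughout the fitted class. Then, at $(\widehat G_n,G_*)$,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Dcl=\mathcal O_P(\Dsep^{-(2\smax-2)}\varepsilon_n)$ under Theorem~\ref{thm:cluster};
\item $\Dfunc=\mathcal O_P(\Dsep^{-(2k-2)}\varepsilon_n)$ under Theorem~\ref{thm:unstructured};
\item $D_{K,\tau}=\mathcal O_P(C_{K,\tau}^{-1}\Dsep^{-(2K-2)}\varepsilon_n)$ under Theorem~\ref{thm:sparse}, and $D_K$ has this rate plus $\sqrt\tau$.
\end{enumerate}
The same rates bound the $L^1(P_X)$ errors of the matched experts. These are taken over $\cX$ in (i) and (ii), and are summed over the corresponding regions in (iii).
\end{corollary}
Both statements are proved in Appendix~\ref{app:mle}.

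\section{Discussion}\label{sec:discussion}
The three separation exponents have a common origin. Passing from the density to the numerator $N$ costs nothing in separation, and passing from $N$ to the means costs $\Lambda^{-2}$. Clustering makes some factors of $\Lambda$ large, while sparse routing removes factors. For $K=1$ the product is empty and $N$ is the difference of the two selected means. Lemma~\ref{lem:numerator} alone then gives the separation-free inverse bound of \cite[Corollary 4.7]{NLRH}.

Gaussianity enters the inverse bounds only through a lower bound for the Fourier transform of $\phi$ near the origin. They therefore hold for any square-integrable noise density, with constants that depend on it. The method has two limitations. The constant of Lemma~\ref{lem:numerator} comes from compactness, so we do not track its growth in $K$. The zero count also requires equally many fitted and true components, so over-specified models need a further idea.

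\appendix

\section{Separation Complexity through a Rational Function}\label{app:scalar}
This appendix proves the scalar inequality and then integrates it over the covariate.

Let $u_1\le\dots\le u_K$ and $v_1<\dots<v_K$ lie in $[-M,M]$. Let $\alpha$ and $\alpha^*$ be probability vectors with $\alpha_j^*\ge\pmin>0$ for all $j$. Put
\[
\nu:=\sum_j(\alpha_j\delta_{u_j}-\alpha_j^*\delta_{v_j}),\qquad
U(z):=\prod_j(z-u_j),\qquad V(z):=\prod_j(z-v_j).
\]
The Stieltjes transform of $\nu$ defines a polynomial $N$ of degree less than $2K$ by
\begin{equation}\label{eq:stieltjes}
\sum_{j=1}^K\Bigl(\frac{\alpha_j}{z-u_j}-\frac{\alpha_j^*}{z-v_j}\Bigr)=\frac{N(z)}{U(z)V(z)} .
\end{equation}
We use the norm $\|N\|:=\max_{|z|\le2M}|N(z)|$, with $z$ complex.

\subsection{The density error controls the numerator}
\begin{lemma}[Numerator bound]\label{lem:numerator}
We have $\|N\|\le C_1\|\phi*\nu\|_{L^2(dy)}$, where $C_1$ is determined by $K,M,\sigma_0$.
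\end{lemma}
\begin{proof}
Let $Q$ be any polynomial of degree less than $2K$. Let $R$ be any monic polynomial of degree $2K$ with all its zeros in $[-M,M]$, repetitions allowed. Define the entire function
\[
F_{Q,R}(\xi):=\frac1{2\pi\ii}\oint_{|z|=2M}e^{\ii\xi z}\,\frac{Q(z)}{R(z)}\,dz .
\]
If $Q/R=\sum_{r\ge0}c_rz^{-r-1}$ on $|z|>M$, then $F_{Q,R}^{(r)}(0)=\ii^rc_r$. So for $Q\ne0$, the function $F_{Q,R}$ does not vanish identically on $[-1,1]$. Since $|R|\ge M^{2K}$ on the circle, $\|F_{Q,R}\|_{L^2[-1,1]}$ is continuous in $(Q,R)$. It therefore has a positive minimum $c=c(K,M)$ on the compact set of pairs with $\|Q\|=1$.

By \eqref{eq:stieltjes} and Cauchy's formula, $F_{N,UV}(\xi)=\int e^{\ii\xi t}\,d\nu(t)$. Plancherel's identity and linearity in $Q$ give
\[
\|\phi*\nu\|_{L^2(dy)}^2=\frac1{2\pi}\int_\R e^{-\sigma_0\xi^2}|F_{N,UV}(\xi)|^2\,d\xi\ge\frac{e^{-\sigma_0}c^2}{2\pi}\,\|N\|^2 .\qedhere
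\]
\end{proof}

\subsection{The numerator controls means and weights}
Let $K\ge2$. For a nonempty proper subset $J\subset[K]$, put
\[
\Lambda:=\min_j\prod_{\ell\ne j}|v_j-v_\ell|=\min_j|V'(v_j)|,
\qquad
g_J:=\min_{j\in J,\ \ell\notin J}|v_j-v_\ell| .
\]

\begin{lemma}[Scalar inverse bound]\label{lem:scalar}
With $C_*:=4K^2C_1/\pmin$, for every $j$ and every such $J$,
\[
\max\Bigl\{|u_j-v_j|,\ \ g_J\Bigl|\sum_{\ell\in J}(\alpha_\ell-\alpha_\ell^*)\Bigr|\Bigr\}
\le\frac{4K^2\|N\|}{\pmin\Lambda^2}\le\frac{C_*}{\Lambda^2}\,\|\phi*\nu\|_{L^2(dy)} .
\]
\end{lemma}
\begin{proof}
The second inequality is Lemma~\ref{lem:numerator}. If $N=0$, then $\nu=0$, so $u=v$ and $\alpha=\alpha^*$. Otherwise put
\[
\varepsilon:=\frac{2K\|N\|}{\pmin\Lambda^2}>0,\qquad d(z):=\min_j|z-v_j| .
\]
We must bound both errors by $2K\varepsilon$. Our contours are the boundaries of finite unions of equal open discs centered on $\R$. Each component of such a union meets $\R$ in an interval and is bounded by a Jordan curve made of circular arcs.

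\medskip\noindent\textbf{Step 1: Partial fractions.}
Clearing denominators in \eqref{eq:stieltjes} and setting $z=v_j$ gives
\begin{equation}\label{eq:node}
N(v_j)=-\alpha_j^*\,U(v_j)\,V'(v_j).
\end{equation}
The polynomials $U$ and $V$ are monic of equal degree, and $V$ has simple zeros. Hence
\[
\frac{U(z)}{V(z)}-1=\sum_j\frac{U(v_j)}{V'(v_j)(z-v_j)},
\qquad
\frac1{V(z)}=\sum_j\frac1{V'(v_j)(z-v_j)} .
\]
By \eqref{eq:node}, $|U(v_j)/V'(v_j)|\le\|N\|/(\pmin\Lambda^2)=\varepsilon/(2K)$. The second expansion gives $|V(z)|\ge\Lambda d(z)/K$. Consequently, whenever $d(z)\ge\varepsilon$,
\begin{equation}\label{eq:outside}
\Bigl|\frac{U(z)}{V(z)}-1\Bigr|\le\frac12,
\qquad
|U(z)V(z)|\ge\frac{|V(z)|^2}2\ge\frac{\Lambda^2d(z)^2}{2K^2}.
\end{equation}

\medskip\noindent\textbf{Step 2: The means.}
On the boundary of each component of $\{d<\varepsilon\}$ we have $d=\varepsilon$. By \eqref{eq:outside} and Rouch\'e's theorem, the component contains equally many zeros of $U$ and of $V$, counted with multiplicity. This accounts for all $K$ zeros of $U$. The components meet $\R$ in disjoint intervals of length at most $2K\varepsilon$, and both lists of zeros are sorted. Hence $u_j$ and $v_j$ lie in the same component, and $|u_j-v_j|\le2K\varepsilon$.

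\medskip\noindent\textbf{Step 3: The weights.}
The sum over $J$ has modulus at most one, so we may assume $r:=g_J/2>\varepsilon$. Let $\Omega$ be the union of the open discs of radius $r$ about the points $v_\ell$ with $\ell\in J$. It contains the $\varepsilon$-discs about these points and is disjoint from the other $\varepsilon$-discs. By Step~2, it therefore contains $u_\ell$ and $v_\ell$ for $\ell\in J$, and neither of them for $\ell\notin J$. Its boundary has length at most $2\pi Kr$, and on it $d(z)=r$ and $|z|\le M+r\le2M$. The residue theorem, \eqref{eq:stieltjes} and \eqref{eq:outside} give
\[
g_J\Bigl|\sum_{\ell\in J}(\alpha_\ell-\alpha_\ell^*)\Bigr|
=2r\,\Bigl|\frac1{2\pi\ii}\oint_{\partial\Omega}\frac{N}{UV}\,dz\Bigr|
\le2r\cdot Kr\cdot\frac{2K^2\|N\|}{\Lambda^2r^2}
=2K^2\pmin\,\varepsilon .
\]
This is at most $2K\varepsilon$, because $K\pmin\le1$.
\end{proof}

\subsection{One matching on a set of fixed probability}
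Return to the MoE model under Assumption~\ref{ass:bounded}, and fix a region $C=\cR_{S,T}$. In the dense case, $C=\cX$ and $S=T=[k]$. For $x\in C$, form $\Lambda(x)$ and $g_J(x)$ from the true means $h_j^*(x)$, $j\in S$. Let $\sigma_x:S\to T$ match the true and fitted means in increasing order, with ties broken by label. It is measurable in $x$, being determined by finitely many comparisons.

\begin{lemma}[Integrated bound]\label{lem:integrated}
Let $E\subset C$ satisfy $P_C(E)\ge\rho>0$. Suppose that, on $E$, we have $\Lambda(x)\ge\lambda>0$ and $\sigma_x$ belongs to a set $\Sigma$ of bijections. Put $\theta:=C_*\lambda^{-2}\|e\|_{L^2(P_C)}$. Then there are $\sigma\in\Sigma$ and $A\subset E$ with $P_C(A)\ge\rho/|\Sigma|$ such that
\[
\|\pi_j^*(h_{\sigma(j)}-h_j^*)\|_{L^2(A,P_C)}\le\theta,
\qquad
\Bigl(\inf_Eg_J\Bigr)\Bigl\|\sum_{\ell\in J}(\pi_{\sigma(\ell)}-\pi_\ell^*)\Bigr\|_{L^1(A,P_C)}\le\theta
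\]
for all $j\in S$ and all nonempty proper subsets $J\subset S$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a most probable value of $\sigma_x$ on $E$, and let $A=\{x\in E:\sigma_x=\sigma\}$. On $A$, Lemma~\ref{lem:scalar} bounds both pointwise errors by $C_*\lambda^{-2}e(x)$. Take $L^2(A,P_C)$ norms, and use $\pi_j^*\le1$ and $\|\cdot\|_{L^1(A,P_C)}\le\|\cdot\|_{L^2(A,P_C)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:dense}}\label{app:dense}
\subsection{Proof of Theorem~\ref{thm:cluster}}\label{app:cluster}
\begin{proof}
On $E_{\rm cl}$, each true mean is at distance at least $a_{\rm cl}\Dsep$ from all the others. At least $k-\smax$ of them lie in other blocks, at distance at least $d_{\rm cl}D_0$. Thus
\[
\Lambda\ge\lambda:=(a_{\rm cl}\Dsep)^{\smax-1}(d_{\rm cl}D_0)^{k-\smax},
\qquad g_{\{j\}}\ge a_{\rm cl}\Dsep,\qquad g_{\cC_m^*}\ge d_{\rm cl}D_0 .
\]

In part (a), the $D_x/8$-neighborhoods of the intervals $I_m^*(x)$ are disjoint intervals. The $m$th contains the $s_m$ true means of $\cC_m^*$ and the $s_m$ fitted means of $\widehat\cC_m$. So $\sigma_x\in\Sigma_\cC$, which also holds trivially if $q=1$, and we apply Lemma~\ref{lem:integrated} with $\Sigma=\Sigma_\cC$. In part (b), we apply it with $\Sigma=\Sigma_k$ and define $\widehat\cC_m:=\sigma(\cC_m^*)$.

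In both parts, $\sigma\in\Sigma_\cC$ and $P_X(A)\ge\rho_0$. Take $J=\{j\}$ for the individual gates and $J=\cC_m^*$ for the cluster masses. Assumption~\ref{ass:restriction} extends each bound from $A$ to $\cX$, and summing gives
\[
\Dcl\le\Bigl(\frac k{c_{\rm res}}+\frac k{a_{\rm cl}c_{\rm res}}+\frac q{d_{\rm cl}c_{\rm cl}}\Bigr)\frac{C_*}{\lambda^2}\,\|p_G-p_{G_*}\|_2 .
\]
This is \eqref{eq:cluster}. Taking the worst constant over $q,\smax\le k$ leaves the stated dependence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unstructured}}\label{app:unstructured}
We first extend gate errors from a subset to the cube. The opening estimate is an elementary degree-one case of the Remez inequality \cite{BG}, and we prove it directly.

\begin{lemma}[Joint restriction for softmax gates]\label{lem:gate}
Let $K=k$, $\sigma\in\Sigma_k$ and $r_j:=\pi_{\sigma(j)}-\pi_j^*$. If $P_X(A)\ge\rho>0$, then
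\[
\max_j\|r_j\|_\infty\le\frac{32d_x}{\pmin\rho^2}\,\max_j\|r_j\|_{L^1(A,P_X)} .
\]
\end{lemma}
\begin{proof}
Let $f(x)=f_0+\sum_if_ix_i$ be affine, normalized so that $\|f\|_\infty=|f_0|+b\sum_i|f_i|=1$. If $b\sum_i|f_i|\le1/4$, then $|f|\ge1/2$ on $\cX$. Otherwise $b|f_i|>1/(4d_x)$ for some $i\ge1$. Given the other coordinates, $f(X)$ is then uniform on an interval of length more than $1/(2d_x)$. In both cases $P_X\{|f|<\rho/(8d_x)\}\le\rho/2$. By homogeneity, every affine $f$ satisfies
\begin{equation}\label{eq:affine}
\|f\|_\infty\le16d_x\rho^{-2}\,\|f\|_{L^1(A,P_X)} .
\end{equation}

Put $\gamma_j:=\log(\pi_{\sigma(j)}/\pi_j^*)$. All weights lie in $[\pmin,1]$, so $|r_j|\le|\gamma_j|\le|r_j|/\pmin$. Both weight vectors sum to one, so $\min_\ell\gamma_\ell\le0\le\max_\ell\gamma_\ell$ at each $x$. Hence $|\gamma_j|\le\max_\ell|\gamma_j-\gamma_\ell|$. The softmax denominators cancel in $\gamma_j-\gamma_\ell$, which is therefore affine. Apply \eqref{eq:affine} to it, and use $|\gamma_j-\gamma_\ell|\le(|r_j|+|r_\ell|)/\pmin$.
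\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstructured}]
Put $a:=1/(2k(k-1)C_{\rm ac})$ and $\rho_0:=1/(2k!)$. By \eqref{eq:smallball}, the true means are at least $a\Dsep$ apart on a set $E$ of probability at least $1/2$. Apply Lemma~\ref{lem:integrated} with $\lambda=(a\Dsep)^{k-1}$ and $\Sigma=\Sigma_k$. It gives $\sigma$ and a set $A$ with $P_X(A)\ge\rho_0$. Its bound for $J=\{j\}$, followed by Lemma~\ref{lem:gate}, yields
\[
\Dsep\|\pi_{\sigma(j)}-\pi_j^*\|_{L^1(P_X)}\le\frac{32d_x}{a\pmin\rho_0^2}\,\theta .
\]

For the experts, let $H\in\cG_k$ be $G_*$ with $\eta_j^*$ replaced by $\eta_{\sigma(j)}$. The distribution functions of the two mixing measures differ by $\pi_j^*(x)$ between $h_j^*(x)$ and $h_{\sigma(j)}(x)$, and agree elsewhere. On the line, $W_1$ is the $L^1$ distance between distribution functions, so $w_H=\pi_j^*|h_{\sigma(j)}-h_j^*|$. Assumption~\ref{ass:OT} now gives $\|\pi_j^*(h_{\sigma(j)}-h_j^*)\|_{L^2(P_X)}\le\theta/c_{\rm OT}$. Summing over $j$,
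\[
\Dfunc\le k\Bigl(\frac1{c_{\rm OT}}+\frac{32d_x}{a\pmin\rho_0^2}\Bigr)\frac{C_*}{(a\Dsep)^{2k-2}}\,\|p_G-p_{G_*}\|_2 .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:sparse}}\label{app:sparse}
\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $C$ be retained, and remove the exceptional null set from $E_C$. Apply Lemma~\ref{lem:integrated} with $E=E_C$, $\lambda=(a_\tau\Dsep)^{K-1}$ and all $K!$ bijections. Since $g_{\{j\}}\ge a_\tau\Dsep$ and $P_C(A)\ge\rho_\tau/K!$, Assumption~\ref{ass:R2} gives
\[
D_C\le K\Bigl(\frac1{c_{h,\tau}}+\frac1{a_\tau c_{\pi,\tau}}\Bigr)\theta
=C_{K,\tau}^{-1}\Dsep^{-(2K-2)}\|e\|_{L^2(P_C)} .
\]
Square, multiply by $w_C$, and sum over the retained regions. Because $\sum_Cw_C\|e\|_{L^2(P_C)}^2=\|p_G-p_{G_*}\|_2^2$, this proves \eqref{eq:retained}.

Every region satisfies $D_C\le K(2M+\Dsep)\le4KM$. Thus $D_K\le D_{K,\tau}+4KM\sqrt{w_{\rm rare}(\tau)}$, which gives \eqref{eq:full}. Finally, there are at most $\binom kK^2$ regions and they are disjoint, which bounds $w_{\rm rare}(\tau)$.
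\end{proof}

\section{Proofs for Section~\ref{sec:mle}}\label{app:mle}
We use the square-root likelihood bound with upper envelopes, as in \cite{WS} and in the dense case of \cite{NLRH}. The same argument handles sparse routing once the cover records the directions of the routing boundaries. The constants $c_1,\dots,c_4$ below are determined by the model class.

\begin{proof}[Proof of Proposition~\ref{prop:density}]
\textbf{Step 1: A finite cover.}
Let $\delta=n^{-2}$. Append to the parameters of $G$ the unit vectors $\omega_{ij}$ in the directions $\beta_{1i}-\beta_{1j}$, with $\omega_{ij}=0$ if the two slopes agree. The resulting vectors fill a bounded set of fixed dimension. So $\cG_k$ splits into at most $n^{c_1}$ cells of diameter at most $\delta$ in these coordinates. Choose a representative $G'$ of each cell.

Let $G$ lie in the cell of $G'$. Since $\delta<1$, we have $\omega_{ij}=0$ exactly when $\omega_{ij}'=0$. Hence all score comparisons agree, and so do the active sets, outside
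\[
Z':=\bigcup_{\omega_{ij}'\ne0}\bigl\{x\in\cX:|x^\top\omega_{ij}'|\le\delta b\sqrt{d_x}\bigr\}.
\]
This union of slabs has probability at most $c_2\delta$. The function $\psi(y):=\sup_{|u|\le M}(\phi+|\phi'|)(y-u)$ is integrable and dominates every model density. For a fixed active set, the means and weights are Lipschitz in the parameters. Therefore, throughout the cell,
\[
|p_G-p_{G'}|\le R':=c_3\bigl(\delta+\mathbf 1_{Z'}(x)\bigr)\psi(y),
\qquad \int R'\,dy\,dP_X\le c_4^2n^{-2}.
\]

\medskip\noindent\textbf{Step 2: A union bound.}
If $\widehat G_n$ lies in the cell of $G'$, then the product of $(p_{G'}+R')/p_{G_*}$ over the sample is at least one. Apply Markov's inequality to the square root of this product, and then Cauchy--Schwarz. The event has probability at most
\[
\Bigl(\int\sqrt{(p_{G'}+R')\,p_{G_*}}\Bigr)^n
\le\Bigl(1-\Hd^2(p_{G'},p_{G_*})+\frac{c_4}n\Bigr)^n
\le\exp\bigl\{c_4-n\Hd^2(p_{G'},p_{G_*})\bigr\}.
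\]
Sum over the cells with $n\Hd^2(p_{G'},p_{G_*})>c_4+c_1\log n+t$. With probability at least $1-e^{-t}$, the estimator lies in none of them. Within its own cell, $\Hd^2(p_{\widehat G_n},p_{G'})\le\frac12\int R'\le c_4^2n^{-2}$. The triangle inequality now bounds the Hellinger error. The $L^2$ bound follows from $\|p-p'\|_2^2\le8\|\phi\|_\infty\Hd^2(p,p')$, which holds because model densities are at most $\|\phi\|_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Insert Proposition~\ref{prop:density} into the three theorems to obtain (i)--(iii). For the expert errors, use the loss-minimizing matchings and $\pi_j^*\ge\pmin$. In the dense case, $\sum_j\|h_{\sigma(j)}-h_j^*\|_{L^1(P_X)}\le L(\sigma)/\pmin$. In the sparse case, a region contributes
\[
\sum_{j\in S}\|h_{\sigma(j)}-h_j^*\|_{L^1(C,P_X)}\le w_CD_C/\pmin .
\]
By Cauchy--Schwarz, these contributions sum to at most $D_{K,\tau}/\pmin$ over the retained regions, and to at most $D_K/\pmin$ over all regions.
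\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BGY} D.~Batenkov, G.~Goldman and Y.~Yomdin. Super-resolution of near-colliding point sources. arXiv:1904.09186, 2019.

\bibitem{BY} D.~Batenkov and Y.~Yomdin. Geometry and singularities of the Prony mapping. \emph{Journal of Singularities}, 10:1--25, 2014.

\bibitem{BH} D.~Braess and K.~P. Hadeler. Simultaneous inclusion of the zeros of a polynomial. \emph{Numerische Mathematik}, 21:161--165, 1973.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Mathematics of the USSR-Izvestiya}, 7:345--356, 1973.

\bibitem{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46:2844--2870, 2018.

\bibitem{HoYangJordan} N.~Ho, C.-Y. Yang and M.~I. Jordan. Convergence rates for Gaussian mixtures of experts. \emph{Journal of Machine Learning Research}, 23(323):1--81, 2022.

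\bibitem{HMLM} S.~Hundrieser, T.~Manole, D.~Litskevich and A.~Munk. Local Poisson deconvolution for discrete signals. arXiv:2508.00824, 2025.

\bibitem{Jacobs} R.~A. Jacobs, M.~I. Jordan, S.~J. Nowlan and G.~E. Hinton. Adaptive mixtures of local experts. \emph{Neural Computation}, 3:79--87, 1991.

\bibitem{KDB} R.~Katz, N.~Diab and D.~Batenkov. On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents. arXiv:2302.05883, 2023.

\bibitem{TopK} H.~Nguyen, P.~Akbarian, F.~Yan and N.~Ho. Statistical perspective of Top-$K$ sparse softmax gating mixture of experts. In \emph{International Conference on Learning Representations}, 2024.

\bibitem{Geometry} H.~Nguyen, D.~Le, A.~Rinaldo and N.~Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.

\bibitem{NLRH} H.~Nguyen, D.~Le, A.~Rinaldo and N.~Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.

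\bibitem{LocScale} H.~Nguyen, D.~Le, A.~Rinaldo and N.~Ho. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005, 2026.

\bibitem{Pham} T.~Pham, A.~Rinaldo and N.~Ho. Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation. arXiv:2612.08610, 2026.

\bibitem{Shazeer} N.~Shazeer, A.~Mirhoseini, K.~Maziarz, A.~Davis, Q.~Le, G.~Hinton and J.~Dean. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. In \emph{International Conference on Learning Representations}, 2017.

\bibitem{Smith} B.~T. Smith. Error bounds for zeros of a polynomial based upon Gerschgorin's theorems. \emph{Journal of the ACM}, 17:661--674, 1970.

\bibitem{WS} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23:339--362, 1995.

\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48:1981--2007, 2020.
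\end{thebibliography}
\end{document}
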